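# One elbow per factor: minimax rates for panel models with individual loading maps and smooth time-varying covariate densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately latent factors can be estimated in the panel model of Fermanian and Thelot, where $r$ latent and $p$ observable factors act through individual loading maps of $q$ covariates. Given the factors and any common shocks, observations are assumed independent across the $N$ names and the $T$ dates. The loading maps are $\beta$-Hölder. The covariate densities may change with the name and the date; they are bounded below and $\alpha$-Hölder, with $\alpha\ge\beta$. For strong factors and $T$ above a constant, the minimax squared error at a given date, up to a rotation and to combinations of the observable factors, is of exact order

$$\max_{0\le k\le r+p}\,(NT^k)^{-\frac{2(k\alpha+\beta)}{2(k\alpha+\beta)+kq}}.$$

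Thus every factor adds an elbow to the rate, whether or not it is observed. The rate is $1/N$ when the densities do not depend on the date. When covariates may react to past outcomes, the error at the first date cannot fall below order $T^{-2(\alpha+\beta)/q}$, however large $N$ is.

*Keywords:* latent factors; observable factors; incidental parameters; minimax lower bounds; U-statistics

*JEL classification:* C14, C33, C38

## 1. Introduction

Factor models summarize a large panel by a few common time series. With constant loadings and a long enough panel, principal components recover a latent factor with squared error of order $1/N$ (Bai, 2003). Many authors let the loadings depend on covariates, either through a map shared by all names (Connor et al., 2012; Fan et al., 2016; Kelly et al., 2019) or through individual maps of a common state (Pelger and Xiong, 2022).

Fermanian and Thelot (FT hereafter) give each name its own loading maps and its own time-varying covariates, and combine latent with observable factors. For twice differentiable maps and densities, their localized PCA has squared error $O_P(v_{N,T})$, where

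$$v_{N,T}\ge\frac1{Nh^{2q}}+h^4\ge N^{-4/(4+2q)}$$

for every bandwidth $h$. In their Section 4.5, they state the same rate when common shocks move the covariate distributions. We know of no published lower bound for this model.

This leaves three questions. First, how much of the curse of dimensionality is due to the model? Second, do common shocks in the covariates have a statistical cost? Third, do the numbers of factors, which are absent from $v_{N,T}$, affect the best rate?

In this paper, we answer them for conditionally independent observations and densities at least as smooth as the loadings. If the covariate densities are constant in time, the rate is $1/N$ in every dimension. If they move, the rate passes through $r+p+1$ regimes as $N$ grows relative to $T$. Under the smoothness used by FT, $1/N$ is attainable exactly when $N=O(T^{8/q})$. For a fixed, sufficiently large $T$, the factors remain consistently estimable, with an exponent that decreases in $r+p$. Our upper and lower bounds agree up to constants.

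The lower bound rests on the following mechanism. Choose a date whose factor vector is the sum of $r+p$ directions, each of which is observed separately at other dates. A change of this vector can be absorbed by a local change of the loading map in any one direction. If fewer than $k\le r+p$ other observations have nearby covariates, some direction is locally unobserved, and the change can be hidden there. The difficulty is that this direction depends on the realized covariates, whereas the loading maps are fixed beforehand. We encode the choice in random covariate densities, at the cost of $k$ powers of their amplitude.

Several tools come from earlier work. Correlated perturbations of two nuisance functions appear in Robins et al. (2009), following Birgé and Massart (1995). The closest lower bound is that of Aronow and Lopatto (2026), for variance estimation in a single regression with rough design. They match density-weighted moments to high order. Like them, we use weights whose squares sum to one, products of local density perturbations, and a reweighting of the priors by total mass. The selection among factor directions and the resulting family of rates are specific to the present problem.

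Our estimator builds on quasi-differencing (Holtz-Eakin et al., 1988; Ahn et al., 2013) and on matching covariates across dates (Honoré and Kyriazidou, 2000; Graham and Powell, 2012). It truncates a multilinear kernel in the spirit of Kerkyacharian and Picard (1996) and Robins et al. (2008). That feedback can destroy identification is known for finite-dimensional individual effects (Chamberlain, 2022; Lee, 2025).

Section 2 specifies the model and Section 3 the estimator. Section 4 states the results, Section 5 compares them with those of FT, and Section 6 concludes. The proofs are in the appendices.

## 2. Model specification

For names $i\le N$ and dates $t\le T$, we observe $X_{it}\in\mathbb R$, $Z_{it}\in[0,1]^q$ and $G_t\in\mathbb R^p$, with

$$X_{it}=B_i(Z_{it})^\top F_t+C_i(Z_{it})^\top G_t+\varepsilon_{it}=\Lambda_i(Z_{it})^\top U_t+\varepsilon_{it}.\tag{2.1}$$

Here $F_t\in\mathbb R^r$ is latent, $r\ge1$, $p\ge0$, and $U_t=(F_t^\top,G_t^\top)^\top$ has dimension $d:=r+p$. We condition on the factors and on any common shocks. The factors are then deterministic, and the density $f_{it}$ of $Z_{it}$ may depend on both indices.

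Let $F,G,U$ be the matrices with rows $F_t^\top,G_t^\top,U_t^\top$. For a matrix $Y$ with $T$ rows, set $\|Y\|_T^2:=T^{-1}\sum_t|Y_t|^2$, where $|\cdot|$ is the Euclidean norm. Write $P_Y$ for the projector on its column space and $P_Y^\perp:=I-P_Y$.

The model is unchanged when $F$ is replaced by $FH+GA$ with $H$ invertible, after adjusting the loadings. With $R:=F-\widehat FH-GA$, we therefore measure the error of $\widehat F\in\mathbb R^{T\times r}$ by

$$\mathcal L_t(\widehat F):=\min_{H,A}\{|R_t|^2+\|R\|_T^2\},\qquad \bar{\mathcal L}(\widehat F):=\min_{H,A}\|R\|_T^2 .$$

The term $\|R\|_T^2$ in $\mathcal L_t$ prevents the rotation from fitting date $t$ alone. Theorem 1 of FT bounds both terms, so it gives $\mathcal L_t=O_P(v_{N,T})$ under their assumptions.

Fix smoothness indices $\alpha\ge\beta>0$ and a bound $L$, whose roles are specified in Section 4.1. Define

$$\gamma_k:=k\alpha+\beta,\qquad \rho_k:=(NT^k)^{-2\gamma_k/(2\gamma_k+kq)},\qquad \rho:=\max_{0\le k\le d}\rho_k.\tag{2.2}$$

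Note that $\rho_0=1/N$.

## 3. Estimation strategy

The estimator serves to show that $\rho$ is attainable, and we make no claim about its computational cost.

Throughout, $S=(t_0,\dots,t_d)$ and $S'=(s_1,\dots,s_d)$ consist of $2d+1$ distinct dates. The symbol $\operatorname{av}$ denotes the average over such tuples, and $\operatorname{av}_t$ the average over those with $t_0=t$. A subscript $S$ or $S'$ selects the corresponding rows.

For a candidate $\Phi\in\mathbb R^{T\times r}$, put $V:=(\Phi,G)$. For $y\in\mathbb R^T$, define

$$c_S[y]:=\det(y_S,V_S)=\sum_{m=0}^dc_{S,m}\,y_{t_m},$$

and apply $c_S$ to matrices column by column. This quasi-difference annihilates $\Phi$ and $G$.

Let $\bar z$ be the centre of the cube, and $w$ a smooth probability density supported in a small fixed ball around $\bar z$. Set $w_{iS}:=\prod_{t\in S}w(Z_{it})$. The ball and two constants $\eta,\theta\in(0,1)$ are chosen in Appendix B; they do not depend on $(N,T)$.

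Let $\bar m$ be the least positive integer with $\theta^{\bar m}\le\sqrt\rho$. Split the names uniformly at random into blocks $I_0,\dots,I_{\bar m}$, with

$$|I_m|=\lfloor N(1-\theta)\theta^{\bar m-m}/2\rfloor,\qquad m\ge1.$$

Then $|I_0|\ge N/2$.

### 3.1. First stage: a pilot estimator

Let $\Phi^0$ minimize

$$Q(\Phi)^2:=\operatorname{av}\Big|\frac1{|I_0|}\sum_{i\in I_0}c_S[X_i]\,X_{iS'}\,w_{iS}w_{iS'}\Big|^2$$

over $\mathcal K:=\{\Phi:\max_t|\Phi_t|\le L,\ V^\top V/T\succeq I/L\}$.

### 3.2. Second stage: matched quasi-differences

A quasi-difference removes the loadings only if the $d+1$ covariates coincide. We approximate this event by a kernel.

Let $D_0$ be a real Schwartz function on $\mathbb R^q$ whose Fourier transform equals one on the unit ball and vanishes outside the ball of radius two. For $j\ge1$, put $D_j(z):=2^{jq}D_0(2^jz)-2^{(j-1)q}D_0(2^{j-1}z)$. For $\mathbf j=(j_0,\dots,j_d)\in\mathbb N^{d+1}$, set

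$$K_{\mathbf j}(z_0,\dots,z_d):=\int\prod_{m=0}^dD_{j_m}(z-z_m)\,dz .$$

Let $x_0\ge x_1\ge\dots\ge x_d$ be the sorted entries of $\mathbf j$. For $1\le k\le d$, define

$$\sigma_k:=x_1+\dots+x_k,\qquad \ell:=\beta x_1+\alpha\sigma_d,\qquad E_k:=\ell-\gamma_k\sigma_k/k .$$

Let $\mathcal J$ be the finite set of indices such that

$$2^{x_0}\le4d\,2^{x_1}\quad\text{and}\quad \ell\le J+\tfrac12\min_kE_k,\qquad\text{where }2^{-J}=\sqrt\rho.\tag{3.1}$$

The kernel is $K:=\sum_{\mathbf j\in\mathcal J}K_{\mathbf j}/\int w^{d+1}$. The term $\min_kE_k$ in (3.1) avoids a logarithmic loss.

Put $R_{iS}:=c_S[X_i]K(Z_{iS})w_{iS}$. As an instrument, let $Y_{iS'}$ be the first $r$ coordinates of $\det(V_{S'})\operatorname{adj}(V_{S'})X_{iS'}w_{iS'}$. For a block $I$, define

$$\widehat\Psi_t(\Phi;I):=\frac1{|I|}\sum_{i\in I}\operatorname{av}_t\big(c_{S,0}R_{iS}Y_{iS'}\big).$$

Finally, iterate

$$\Phi^m:=\operatorname{clip}\big(\Phi^{m-1}+\eta\widehat\Psi(\Phi^{m-1};I_m)\big),\qquad \widehat F:=\Phi^{\bar m},\tag{3.2}$$

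where clip projects each row on the ball of radius $2L^{5/2}$. If some block is empty, set $\widehat F:=0$.

**Remark 1.** Retuning localized PCA would not suffice. Take $r=1$, $p=0$, no noise, and independent random signs $F_t$ and $v_t$. Split the names into two equal groups, with $B_i^2=1\pm1/2$ and covariate densities equal to $1\pm v_t/2$ near $\bar z$. Given the signs, the off-diagonal entries of the localized covariance matrix of FT converge to $F_tF_s\{1+(v_t+v_s)/5\}$. The leading eigenvector of this limit has the form $F_tg(v_t)$, and $g(1)/g(-1)$ stays away from one. The unconditional densities satisfy Assumption 9 of FT. That assumption must therefore be read conditionally on the shocks in their Corollary 5. We do not use it.

## 4. Minimax results

### 4.1. Technical assumptions

Write $\|\cdot\|_{C^\gamma}$ for the Hölder norm. For integer $\gamma$, it requires Lipschitz derivatives of order $\gamma-1$.

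**Assumption 1.** $\max_t|U_t|\le L$ and $U^\top U/T\succeq I_d/L$.

**Assumption 2.** The pairs $(Z_{it},\varepsilon_{it})$ are independent across $(i,t)$, with $\mathbb E[\varepsilon_{it}|Z_{it}]=0$ and $\mathbb E[\varepsilon_{it}^2|Z_{it}]\le L$. On the cube, $f_{it}\ge1/L$ and $\|f_{it}\|_{C^\alpha}\le L$.

**Assumption 3.** $\max_i\|\Lambda_i\|_{C^\beta}\le L$ and $N^{-1}\sum_iB_i(\bar z)B_i(\bar z)^\top\succeq I_r/L$.

Let $\mathcal M$ be the class of models (2.1) that satisfy these assumptions. In all statements, $L\ge L_0(d,q,\alpha,\beta)$, $N\ge r$ and $T\ge T_0$. The constants $T_0,c,C$ are positive and depend only on $(d,q,\alpha,\beta,L)$. No relation between $N$ and $T$ is imposed, and estimators may be randomized.

### 4.2. The optimal rate

**Theorem 1** (Lower bound). *For every date $t$,*

$$\inf_{\widehat F}\sup_{\mathcal M}\mathbb P\big(\mathcal L_t(\widehat F)\ge c\rho\big)\ge1/4 .$$

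*With $1/N$ in place of $\rho$, this holds already for uniform covariates and constant loadings.*

**Theorem 2** (Upper bound). *The estimator (3.2) satisfies, for every $t$ and $x\ge1$,*

$$\sup_{\mathcal M}\mathbb P\big(\mathcal L_t(\widehat F)>x\rho\big)\le Cx^{-1/2}.$$

*On the subclass where $f_{it}$ does not depend on $t$, the same holds when $K$ is replaced by $1$ and $\rho$ by $1/N$ throughout.*

Taking logarithms in (2.2) shows that $\rho_k\ge\rho_{k-1}$ if and only if $N\ge T^{\nu_k}$, where

$$\nu_k:=\frac{2\gamma_{k-1}\gamma_k}{q\beta}+\frac{k(k-1)\alpha}{\beta},\qquad1\le k\le d.$$

These thresholds increase strictly with $k$. With $\nu_0:=0$ and $\nu_{d+1}:=\infty$, we obtain the following.

**Corollary 3.** *For $0\le k\le d$, the minimax rate for $\mathcal L_t$ over $\mathcal M$ is $\rho_k$ when $T^{\nu_k}\le N\le T^{\nu_{k+1}}$. It is of order $1/N$ if and only if $N=O(T^{2(\alpha+\beta)/q})$. For fixed $T\ge T_0$, it is of order $N^{-2\gamma_d/(2\gamma_d+dq)}$.*

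### 4.3. Stationary models and the average error

The proof of Theorem 1 singles out one date. The first two terms of the rate also constrain the average error, even in stationary models.

**Theorem 4.** *For every estimator, there is a model with deterministic loading maps and i.i.d. dates, satisfying Assumptions 2 and 3 given its factors and common shocks, in which*

$$\mathbb P\big(\bar{\mathcal L}(\widehat F)\ge c\max(\rho_0,\rho_1)\big)\ge3/4 .$$

*There is also a member of $\mathcal M$ in which this probability is at least $1/2$.*

The example has the form proposed in Section 4.5 of FT, namely $Z_{it}=\psi_i(v_t,e_{it})$ and $F_t=\psi_F(v_t)\odot\tilde F_t$. Its covariates are unconditionally uniform, and $G_t$ is independent of $(F_t,Z_{it})$.

Since $\bar{\mathcal L}\le\mathcal L_t\le(T+1)\bar{\mathcal L}$, the rate $\rho$ is also minimax for the average error in three cases: when $T$ is bounded, when $d=1$, and when $N\le T^{\nu_2}$. The last case contains all panels with $N\le T^2$.

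### 4.4. Predetermined covariates

The covariates in the application of FT, momentum and volatility, are computed from past returns. To allow for feedback, let $\mathcal M^{\rm fb}\supset\mathcal M$ be defined as follows. Assumptions 1 and 3 hold and names are independent, but the density and moment conditions of Assumption 2 are imposed given the past observations of the name.

**Theorem 5.** *For every $N\ge r$,*

$$\inf_{\widehat F}\sup_{\mathcal M^{\rm fb}}\mathbb P\big(\mathcal L_1(\widehat F)\ge cT^{-2(\alpha+\beta)/q}\big)\ge1/2 .$$

This floor is the value of $\rho$ at the first elbow. Under feedback, all the gains beyond that elbow are therefore lost at the first date. We do not prove a matching upper bound over $\mathcal M^{\rm fb}$.

## 5. Comparison with localized PCA

Take $\alpha=\beta=2$, as in FT. Table 1 displays the regimes for three factors.

| Size of the cross-section | Minimax squared error |
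|---|---|
| $N\le T^{8/q}$ | $N^{-1}$ |
| $T^{8/q}\le N\le T^{2+24/q}$ | $(NT)^{-8/(8+q)}$ |
| $T^{2+24/q}\le N\le T^{6+48/q}$ | $(NT^2)^{-6/(6+q)}$ |
| $N\ge T^{6+48/q}$ | $(NT^3)^{-16/(16+3q)}$ |

*Table 1: The rate $\rho$ when $r+p=3$ and $\alpha=\beta=2$.*

For any number of factors, $\rho\le N^{-4/(4+q)}$. On $\mathcal M$, the optimal rate is thus smaller than $v_{N,T}$ by a power of $N$ for every panel shape. With two covariates and $N\le T^4$, it is $1/N$, whereas $v_{N,T}\ge N^{-1/2}$.

Observable factors matter in short panels. With $q=2$, fixed $T$ and one latent factor, the rate is $N^{-4/5}$. Adding three observable factors with unknown loading maps changes it to $N^{-5/7}$.

Two differences in scope should be kept in mind. FT allow serial dependence, which Theorem 2 does not cover beyond that carried by the factors and common shocks. They also separate $F$ from $G$ by an orthogonality condition, whereas we estimate $F$ modulo $G$.

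## 6. Conclusion

With conditionally independent observations and $\alpha\ge\beta$, latent factors suffer from a curse of dimensionality only when the covariate densities move and $N$ exceeds $T^{2(\alpha+\beta)/q}$. The rate then depends on the factors through $r+p$ alone, so an observable factor costs as much as a latent one.

Our results leave open the case $\alpha<\beta$ and upper bounds under serial dependence or feedback. They also leave open the average error when $d\ge2$, $T\to\infty$ and $N>T^{\nu_2}$. Finally, our least favourable errors are bounded and heteroskedastic, and we have not treated a known error law.

## References

Ahn, S.C., Lee, Y.H., Schmidt, P., 2013. Panel data models with multiple time-varying individual effects. Journal of Econometrics 174, 1–14.

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

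Bai, J., 2003. Inferential theory for factor models of large dimensions. Econometrica 71, 135–171.

Birgé, L., Massart, P., 1995. Estimation of integral functionals of a density. Annals of Statistics 23, 11–29.

Chamberlain, G., 2022. Feedback in panel data models. Journal of Econometrics 226, 4–20.

Connor, G., Hagmann, M., Linton, O., 2012. Efficient semiparametric estimation of the Fama–French model and extensions. Econometrica 80, 713–754.

Fan, J., Liao, Y., Wang, W., 2016. Projected principal component analysis in factor models. Annals of Statistics 44, 219–254.

Fermanian, J.-D., Thelot, L. Semiparametric panel data models with observable and latent factors. Manuscript.

Graham, B.S., Powell, J.L., 2012. Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. Econometrica 80, 2105–2152.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30.

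Holtz-Eakin, D., Newey, W., Rosen, H.S., 1988. Estimating vector autoregressions with panel data. Econometrica 56, 1371–1395.

Honoré, B.E., Kyriazidou, E., 2000. Panel data discrete choice models with lagged dependent variables. Econometrica 68, 839–874.

Kelly, B.T., Pruitt, S., Su, Y., 2019. Characteristics are covariances: A unified model of risk and return. Journal of Financial Economics 134, 501–524.

Kerkyacharian, G., Picard, D., 1996. Estimating nonquadratic functionals of a density using Haar wavelets. Annals of Statistics 24, 485–507.

Lee, W., 2025. Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Pelger, M., Xiong, R., 2022. State-varying factor models of large dimensions. Journal of Business & Economic Statistics 40, 1315–1333.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

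Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electronic Journal of Statistics 3, 1305–1321.

Triebel, H., 1983. Theory of Function Spaces. Birkhäuser.

## Appendix A. Proofs of the lower bounds

The three proofs share the following ingredients.

*Outcomes.* $X_{it}$ takes the values $x=\pm4$ with probabilities $\varphi(x|\mu):=(1+x\mu/16)/2$, where $\mu$ is its conditional mean. All means will lie in $[-2,2]$, so that $\varphi\in[1/4,3/4]$.

*Names.* Labels $\iota(i)\in\{1,\dots,r\}$ are assigned cyclically. The map $\Lambda_i$ will be uniformly close to the canonical vector $e_{\iota(i)}$ of $\mathbb R^d$, which gives the eigenvalue condition of Assumption 3.

*Factors for Theorems 1 and 5.* Let $u_1:=e_1-\sum_{l\ge2}e_l$ and $u_l:=e_l$ for $l\ge2$. This basis satisfies $\sum_lu_l=e_1$; let $(u_l^*)$ be its dual basis. Give the dates $t\ge2$ types $l(t)\in\{1,\dots,d\}$ cyclically, and set $U_t:=u_{l(t)}$. For $\delta\in(0,1)$, the two hypotheses are

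$$H_0:\ U_1=e_1,\qquad H_1:\ U_1=e_1/(1+\delta).\tag{A.1}$$

Both satisfy Assumption 1, and they share the same $G$.

*Bumps.* Identify the cube with the torus, and let $1/h\ge8$ be an integer. Take a smooth $\phi\ge0$ supported in $(-1,1)$ with $\sum_{n\in\mathbb Z}\phi(x-n)^2=1$, and put $\vartheta(x):=2\pi\int_{-1}^x\phi/\int\phi$. Let $(\psi_j)$ list the real and imaginary parts of $e^{\mathrm i\vartheta(y_1)}\prod_m\phi(y_m)$, evaluated at $y=z/h-n$ for $n\in\{1,\dots,1/h\}^q$. Then

$$\sum_j\psi_j^2=1,\qquad\int\psi_j=0,$$

and each $\psi_j$ is supported in a cube of side $2h$. Let $\chi_j\in[0,1]$ be a smooth cutoff, equal to one on that cube and supported in the concentric cube $\mathcal C_j$ of side $4h$. Each point lies in a bounded number of the $\mathcal C_j$. Derivatives of order $n$ of $\psi_j$ and $\chi_j$ are $O(h^{-n})$.

*Amplitudes.* Put $a:=\epsilon_*h^\alpha\le b:=\epsilon_*h^\beta$, where $\epsilon_*$ is a small constant chosen last. The constants $C$ do not depend on it. A function whose derivatives of each order $n\ge0$ are $O(ah^{-n})$ has $C^\alpha$ norm $O(\epsilon_*)$, and likewise for $(b,\beta)$.

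**Proof of Theorem 1.** By relabelling dates, take $t=1$. By Lemma 1 below, it suffices to find priors on $\mathcal M$ under $H_0$ and $H_1$, with $\delta^2\ge c\rho$, whose data laws are within $1/2$ in total variation. Our priors are independent across names. It is therefore enough that each name contributes a $\chi^2$ divergence of at most $C\epsilon_*^2/N$.

For $\rho_0$, take uniform covariates, $\Lambda_i=e_{\iota(i)}$ and $\delta=\epsilon_*/\sqrt N$. Each name contributes at most $C\delta^2$, as required.

Now suppose that $\rho=\rho_k$ with $1\le k\le d$. Define $h_*$ by $Nh_*^{2\gamma_k}(Th_*^q)^k=1$. Then $h_*^{2\gamma_k}=\rho_k\ge1/N$, so $Th_*^q\le1$. Set

$$1/h:=\max(8,\lceil1/h_*\rceil),\qquad\delta:=a^kb=\epsilon_*^{k+1}h^{\gamma_k}.\tag{A.2}$$

Fix a name and omit its index.

*Construction of the priors.* Under a reference law $\mathbb E_*$, let the $\lambda_{jl}$ be uniform signs and the $\xi_{jl}$ uniform on $[-1,1]$, all independent, with $l\le d$. Write $\xi_j:=(\xi_{jl})_{l\le d}$, and define

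$$\Lambda:=e_\iota+b\sum_{j,l}\lambda_{jl}\psi_ju_l^*,\qquad g_l:=\prod_j(1+a\xi_{jl}\chi_j).$$

At a date of type $l$, the covariate density is proportional to $g_l$, and the conditional mean depends on $\lambda$ only through $(\lambda_{jl})_j$. At date 1, the conditional mean is $\mu$ under $H_0$ and $\mu/(1+\delta)$ under $H_1$, where

$$\mu:=e_1^\top e_\iota+b\sum_{j,l}\lambda_{jl}\psi_j .$$

Let $\mu_{jl}:=\mu-b\lambda_{jl}\psi_j$, which does not involve $\lambda_{jl}$. With the polynomials $\omega_l$ of Lemma 2, put

$$\tau:=\frac\delta b\sum_{j,l}\psi_j\,\omega_l(\xi_j)\,\lambda_{jl}\,\mu_{jl}.$$

The density at date 1 is uniform under $H_0$ and proportional to $1+\tau$ under $H_1$. Since $|\omega_l|\le Ca^{1-k}$ and $\delta/b=a^k$, the derivatives of order $n$ of $\tau$ are $O(ah^{-n})$. The same holds for $g_l-1$. For small $\epsilon_*$, every realization thus satisfies Assumptions 2 and 3.

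Under $H_0$, the prior of $(\lambda,\xi)$ is the reference law reweighted proportionally to $\prod_{t\ge2}\int g_{l(t)}$. Under $H_1$, the weight has the additional factor $\int(1+\tau)$. The two normalizing constants agree, because $\mathbb E_*[\tau(z)|\xi]=0$. These weights cancel the normalizations of the covariate densities.

*Study of the likelihood ratio.* Let $\mathbb Q_0,\mathbb Q_1$ be the two data laws, and let $\mathcal O$ denote the data at dates $t\ge2$. Write $\mathbb E_{\mathcal O}$ for the posterior expectation given $\mathcal O$ under $H_0$. Relative to the reference law, this posterior has density proportional to

$$\prod_j\Pi_j(\xi_j)\prod_{t\ge2}\varphi\big(X_t\,|\,u_{l(t)}^\top\Lambda(Z_t)\big),\qquad \Pi_j(\xi_j):=\prod_{t\ge2}\big(1+a\xi_{j,l(t)}\chi_j(Z_t)\big).$$

Hence $\lambda$ and the vectors $\xi_j$ are mutually independent under $\mathbb E_{\mathcal O}$. Evaluating functions at $Z_1$, we have

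$$\frac{d\mathbb Q_1}{d\mathbb Q_0}-1=\frac{\mathbb E_{\mathcal O}\big[(1+\tau)\varphi(X_1|\tfrac{\mu}{1+\delta})-\varphi(X_1|\mu)\big]}{\mathbb E_{\mathcal O}\,\varphi(X_1|\mu)} =\frac{\mathbb E_{\mathcal O}\big[\frac\tau2+\frac{X_1(\tau\mu-\delta\mu)}{32(1+\delta)}\big]}{\mathbb E_{\mathcal O}\,\varphi(X_1|\mu)}.$$

The denominator is at least $1/4$. Since $\sum_{j,l}\psi_j^2\omega_l(\xi_j)=1$ and $\lambda_{jl}^2=1$,

$$\tau\mu-\delta\mu=\frac\delta b\sum_{j,l}\psi_j\,\omega_l(\xi_j)\,\lambda_{jl}\,(\mu_{jl}^2-b^2\psi_j^2).$$

In both $\tau$ and $\tau\mu-\delta\mu$, the product $\psi_j\omega_l(\xi_j)\lambda_{jl}$ is thus multiplied by a bounded function of the other signs.

Let $n_{jl}$ count the dates $t\ge2$ of type $l$ with $\psi_j(Z_t)\ne0$. Given the other signs, the posterior log-odds of $\lambda_{jl}$ are at most $Cbn_{jl}$ in absolute value. The same bound holds for its posterior mean. Therefore

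$$\Big|\frac{d\mathbb Q_1}{d\mathbb Q_0}-1\Big|\le C\delta\sum_{j,l}|\psi_j(Z_1)|\,|\bar\omega_{jl}|\,n_{jl},\qquad \bar\omega_{jl}:=\frac{\mathbb E_*[\omega_l\Pi_j]}{\mathbb E_*\Pi_j}.\tag{A.3}$$

*Cancellation below $k$ neighbours.* Let $n_j\ge n_{jl}$ count the dates $t\ge2$ with $Z_t\in\mathcal C_j$. Suppose that $n_j<k$ and $n_{jl}\ge1$. Then $\Pi_j$ has degree less than $k$ and is divisible by $1+a\xi_{jl}$, because $\chi_j=1$ on the support of $\psi_j$. Lemma 2(ii) gives $\bar\omega_{jl}=0$.

In general, $\Pi_j$ expands into at most $2^{n_j}$ monomials in $a\xi_j$, with coefficients in $[0,1]$ and nonnegative means. Thus $\mathbb E_*\Pi_j\ge1$, and $|\bar\omega_{jl}|\le C2^{n_j}$ by Lemma 2(iii). In all cases,

$$|\bar\omega_{jl}|\,n_{jl}\le C4^{n_j}\mathbf 1\{n_j\ge k\}.$$

Given the parameters, the covariates are independent with bounded densities, so $\mathbb Q_0(n_j\ge n)\le(CTh^q)^n/n!$. Under $\mathbb Q_0$, $Z_1$ is uniform and independent of $\mathcal O$. Using (A.3), the bounded overlap of the bumps and $Th^q\le1$, we get

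$$\chi^2(\mathbb Q_1,\mathbb Q_0)\le C\delta^2\sum_{n\ge k}\frac{16^n(CTh^q)^n}{n!}\le C\delta^2(Th^q)^k\le\frac{C\epsilon_*^2}{N}.$$

Finally $h\ge h_*/8$, so $\delta^2\ge c\rho_k$ once $\epsilon_*$ is fixed. □

The next two proofs use a simpler family. Let $W:=\sum_j\lambda_j\psi_j$ with independent uniform signs $\lambda_j$, and let $\delta:=ab$. For $v\in\{-1,0,1\}$, define the density

$$\pi_v(z,x):=\big(1+avW(z)\big)\,\varphi\Big(x\,\Big|\,\frac{1+bW(z)}{1+\delta v}\Big).$$

It integrates to one because $\int W=0$. Since $\mathbb EW(z)=0$ and $\mathbb EW(z)^2=1$,

$$\mathbb E_\lambda\,\pi_v(z,x)=\varphi(x|1)\quad\text{for every }v.\tag{A.4}$$

Names with $\iota(i)=1$ receive $\Lambda_i=(1+bW_i)e_1$, with independent copies $W_i$ of $W$. The other names have $\Lambda_i=e_{\iota(i)}$ and uniform covariates. They carry no information on the first factor.

**Proof of Theorem 4.** Let $v_t$ and the coordinates of $\tilde F_t$ and $G_t$ be independent uniform signs. Set $F_{t1}:=\tilde F_{t1}/(1+\delta v_t)$ and $F_{tl}:=\tilde F_{tl}$ for $l\ge2$. Reveal $(\tilde F,G)$ to the statistician and condition on it. For $\iota(i)=1$, let $(Z_{it},\tilde F_{t1}X_{it})$ have density $\pi_{v_t}$. Take $h$ as in (A.2) with $k=1$.

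*Information bound.* Since the $v_t$ are independent, the mutual information satisfies

$$\mathcal I(v;\text{data})\le\sum_t\mathcal I(v_t;\text{data}\,|\,v_{-t}).$$

Each term is at most the largest Kullback–Leibler divergence between data laws whose vectors $v$ differ only at $t$. This divergence adds over names.

For one name, the data $\mathcal O$ at the other dates have the same law under both vectors. The predictive densities at date $t$ are bounded below. The divergence is therefore at most

$$C\sum_x\int\mathbb E\big(\mathbb E[(\pi_1-\pi_{-1})(z,x)\,|\,\mathcal O]\big)^2dz .$$

Fix $(z,x)$. The variable $\pi_1-\pi_{-1}$ is centred by (A.4) and bounded by $Ca$. It depends only on the signs $\lambda'$ with $\psi_j(z)\ne0$; call the remaining signs $\lambda''$. By the Jensen and Pinsker inequalities, the integrand is at most $Ca^2\,\mathcal I(\lambda';\mathcal O|\lambda'')$.

Changing $\lambda'$ changes each $\pi_{v_s}$ by $O(b)$ on a set of measure $O(h^q)$. Hence $\mathcal I(\lambda';\mathcal O|\lambda'')\le CTh^qb^2$, and

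$$\mathcal I(v;\text{data})\le CT\cdot N\delta^2Th^q\le C\epsilon_*^2T .$$

Here $\delta^2\asymp\rho_1$. For $\rho_0$, take instead $a=b=0$ and $\delta=\epsilon_*/\sqrt N$. Then directly $\mathcal I(v;\text{data})\le CTN\delta^2=C\epsilon_*^2T$.

*Decoding.* Note that $\tilde F_{t1}F_{t1}=(1-\delta v_t)/(1-\delta^2)$. If $\bar{\mathcal L}<\delta^2/100$, there is thus $y\in\mathbb R^d$ such that

$$v_t=\operatorname{sign}\big\{(1-\delta^2)^{-1}-\tilde F_{t1}(\widehat F_t^\top,G_t^\top)y\big\}$$

at all but $T/100$ dates. By Sauer's lemma, the right-hand side produces at most $(T+1)^{d+1}$ sign vectors as $y$ varies. If $v$ were independent of $\widehat F$, Hoeffding's inequality would bound the probability of this event by $(T+1)^{d+1}e^{-0.48T}$. Fano's inequality gives

$$\mathbb P(\bar{\mathcal L}<\delta^2/100)\le\frac{C\epsilon_*^2T+\ln2}{0.48\,T-(d+1)\ln(T+1)}\le\frac14$$

for small $\epsilon_*$ and large $T_0$. Some realization of the loading maps then satisfies the first claim.

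By Chebyshev's inequality, Assumption 1 holds with probability at least $3/4$ when $T\ge T_0$. Fixing suitable realizations of the factors and shocks gives the second claim. □

**Proof of Theorem 5.** Use the factors (A.1), with $\delta=ab$ and $1/h:=\lceil8(2T)^{1/q}\rceil$. Let $\chi\in[0,1]$ be a smooth cutoff at scale $h$, equal to one on $[-2h,2h]^q$ and supported in $[-3h,3h]^q$. Put $g:=(1-\chi)/\int(1-\chi)$. Since $T(6h)^q\le1/2$, we have $\|g\|_\infty^T\le2$.

Consider a name with $\iota(i)=1$, and fix $\lambda$. Under $H_0$, let its observations be i.i.d. with density $\pi_0$. Then

$$M_t:=\Big(\frac{\pi_1}{\pi_0}(Z_1,X_1)-1\Big)\prod_{s=2}^tg(Z_s-Z_1)$$

is a centred martingale with $|M_t|\le Ca$. Under $H_1$, let the data have density $1+M_T$ with respect to their law under $H_0$.

Under $H_1$, the first observation has density $\pi_1$. For $t\ge2$, the density of $Z_t$ given the past is

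$$z\mapsto\frac{1+M_{t-1}\,g(z-Z_1)}{1+M_{t-1}},$$

which satisfies the required lower bound and Hölder bound. The law of $X_t$ given $Z_t$ and the past is the same as under $H_0$. Both models therefore belong to $\mathcal M^{\rm fb}$.

The difference between the two joint densities is

$$(\pi_1-\pi_0)(z_1,x_1)\prod_{t\ge2}g(z_t-z_1)\,\pi_0(z_t,x_t).$$

If the product is nonzero, no later $z_t$ lies in the support of a bump that is nonzero at $z_1$. The signs entering the first factor then appear nowhere else, and (A.4) shows that the difference averages to zero over $\lambda$. The two mixtures are thus identical for every $N$. Lemma 1 concludes, since $\delta^2\asymp T^{-2(\alpha+\beta)/q}$. □

**Lemma 1** (Separation). *For any matrix $\widehat F$, the loss $\mathcal L_1(\widehat F)$ is at least $c\delta^2$ under one of the hypotheses (A.1).*

*Proof.* Equip $\mathbb R^T$ with the Hilbert norm $\|y\|_*^2:=y_1^2+\|y\|_T^2$. Let $\mathbf 1_1$ be the indicator of date 1, and $U$ the factor matrix under $H_0$. For $(x,s)\in\mathbb R^{d+1}$,

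$$\|Ux+s\mathbf 1_1\|_*^2\ge(x_1+s)^2+c|x|^2\ge c'(|x|^2+s^2).$$

Suppose both losses are at most $\epsilon^2\delta^2$. Then $\mathbf 1_1$ and the columns of $U$ all lie within $4\epsilon$ of the span of $(\widehat F,G)$. This span has dimension at most $d$, so $Ux+s\mathbf 1_1$ is orthogonal to it for some unit vector $(x,s)$. Its norm is then at most $4\epsilon\sqrt{d+1}$, which bounds $\epsilon$ below. □

**Lemma 2** (Selection of a direction). *Let $1\le k\le d$, $0<a\le1$, and let $\xi$ be uniform on $[-1,1]^d$. There are polynomials $\omega_1,\dots,\omega_d$ such that, with $C=C(d)$:*

*(i) $\sum_l\omega_l=1$, and $|\omega_l|\le Ca^{1-k}$ on $[-1,1]^d$;*

*(ii) $\mathbb E[\omega_l\Pi]=0$ for every polynomial $\Pi$ of degree less than $k$ that is divisible by $1+a\xi_l$;*

*(iii) $|\mathbb E[\omega_l\,(a\xi)^n]|\le C$ for every multi-index $n$.*

*Proof.* Put $y_l:=1+a\xi_l$. The monomials $y^n$ of total degree less than $k$ form a basis of the space $\mathcal P$ of polynomials of degree less than $k$. Because $k\le d$, each of them omits a variable. Let $l(n)$ be the first omitted index, and define a linear form on $\mathcal P$ by

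$$\mathcal T_l(y^n):=\mathbb E[y^n]\,\mathbf 1\{l(n)=l\}.$$

Let $\omega_l\in\mathcal P$ represent $\mathcal T_l$ in $L^2$. Since $\sum_l\mathcal T_l=\mathbb E$, we have $\sum_l\omega_l=1$. The form $\mathcal T_l$ vanishes on multiples of $y_l$, which proves (ii).

Expanding $(a\xi)^n=(y-1)^n$ proves (iii) in degrees less than $k$. It follows that $|\mathcal T_l(\xi^n)|\le Ca^{1-k}$ on a basis of $\mathcal P$ that does not depend on $a$. Equivalence of norms on $\mathcal P$ gives the bound in (i). That bound implies (iii) in degrees $k$ and above. □

## Appendix B. Proof of the upper bound

**Proof of Theorem 2.** Taking $H=0$ and $A=0$ gives $\mathcal L_t\le2L^2$, so only values $x\le2L^2/\rho$ matter. Since $\rho\ge1/N$, we may assume that $N$ exceeds a large constant.

There are $O(\ln N)$ blocks, each of size at least $c\sqrt N$. Apply the inequality of Hoeffding (1963) for sampling without replacement. With probability at least $1-C/N$, every block satisfies

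$$|I|^{-1}\sum_{i\in I}B_i(\bar z)B_i(\bar z)^\top\succeq I_r/(2L).$$

We condition on such a partition.

Let $\epsilon_w$ bound $|\Lambda_i(z)-\Lambda_i(\bar z)|$ on the support of $w$. It can be made as small as needed, uniformly over $\mathcal M$. Constants that depend on $w$ are written $C_w$. For a candidate $\Phi$, put $F^*:=P_U\Phi$ and $\Delta:=F^*-\Phi$. Assumption 1 implies, for every matrix $Y$,

$$|(P_UY)_t|\le L^{3/2}\|Y\|_T.\tag{B.1}$$

*Study of the pilot.* The matrix $|I_0|^{-1}\sum_iX_{iS'}X_{iS}^\top w_{iS}w_{iS'}$ has mean $U_{S'}\Gamma U_S^\top+O(\epsilon_w)$, where

$$\Gamma:=\frac1{|I_0|}\sum_{i\in I_0}\kappa_i\Lambda_i(\bar z)\Lambda_i(\bar z)^\top,\qquad \kappa_i:=\prod_{t\in S\cup S'}\int wf_{it}\in[c,C].$$

Its entries have variance at most $C_w/N$. Set $Q_0(\Phi)^2:=\operatorname{av}|U_{S'}\Gamma c_S[U]|^2$. The cofactors $c_{S,m}$ are bounded on $\mathcal K$, so

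$$\sup_{\mathcal K}|Q-Q_0|\le C\epsilon_w+\mathcal E,\qquad\text{with }\mathbb E\mathcal E^2\le C_w/N.$$

We have $c_S[G]=0$, the upper left $r\times r$ block of $\Gamma$ is bounded below, and the least singular value of $U_{S'}$ is at least $c|\det U_{S'}|$. Lemma 3 then gives $Q_0(\Phi)\ge c\|P_V^\perp F\|_T$. Moreover, $F\in\mathcal K$ and $Q_0(F)=0$.

The spans of $U$ and $V$ have equal dimension, so $P_U^\perp P_V$ and $P_V^\perp P_U$ have the same operator norm. Hence $\|\Delta\|_T\le C\|P_V^\perp F\|_T$ on $\mathcal K$, and the pilot satisfies

$$\|\Delta^0\|_T\le C(\epsilon_w+\mathcal E).\tag{B.2}$$

*Study of the mean of $\widehat\Psi$.* For a small constant $\epsilon\le L^{-1/2}/4$, define

$$\mathcal G:=\big\{\Phi:\ \max_t|\Phi_t|\le2L^{5/2},\ \|\Phi\|_T\le2L,\ V^\top V/T\succeq I/(4L),\ \|\Delta\|_T\le\epsilon\big\}.$$

Fix $\Phi\in\mathcal G$ and a block $I$. The matrix $U^*:=(F^*,G)=V+(\Delta,0)$ has singular values of order $\sqrt T$. Thus $U^*=U\Xi$ with $\Xi$ and $\Xi^{-1}$ bounded, and $F^*=FH+GA$ with $H$ and $H^{-1}$ bounded. Rewrite the model with factors $U^*$ and loadings $\Xi^{-1}\Lambda_i$. The latent loadings become $B_i^*:=H^{-1}B_i$, and the assumptions persist with other constants.

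Since $c_S[F^*]=c_S[\Delta]$ and $c_S[G]=0$, Lemma 4(i) gives

$$\mathbb ER_{iS}=b_{iS}^\top c_S[\Delta]+O(C_w\sqrt\rho),\qquad b_{iS}:=\frac{\int B_i^*\prod_{t\in S}(wf_{it})}{\int w^{d+1}}.\tag{B.3}$$

For some scalars $\kappa_{iS},\kappa_{iS'}\in[c,C]$, we have

$$b_{iS}=\kappa_{iS}B_i^*(\bar z)+O(\epsilon_w),\qquad \mathbb EY_{iS'}=\kappa_{iS'}\det(V_{S'})^2B_i^*(\bar z)+O\Big(\epsilon_w+\sum_{s\in S'}|\Delta_s|\Big).$$

Let $\Sigma_S$ be the average of $(\mathbb EY_{iS'})b_{iS}^\top$ over $i\in I$ and over $S'$ disjoint from $S$. It is bounded and does not depend on the order of $S$. By Lemma 3(i), for small $\epsilon$ and $\epsilon_w$,

$$y^\top\Sigma_Sy\ge c|y|^2\quad\text{for all }y\in\mathbb R^r.$$

The variables $R_{iS}$ and $Y_{iS'}$ are independent, so

$$\mathbb E\widehat\Psi_t=(\mathcal A\Delta)_t+O(C_w\sqrt\rho),\qquad(\mathcal A\Delta)_t:=\operatorname{av}_t\big(c_{S,0}\Sigma_Sc_S[\Delta]\big).$$

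Clearly $\|\mathcal A\Delta\|_T\le C\|\Delta\|_T$. Permuting $S$ multiplies the cofactor attached to each date by one common sign. Symmetrizing and applying Lemma 3(ii) therefore yields

$$\frac1T\sum_t\Delta_t^\top(\mathcal A\Delta)_t=\frac1{d+1}\operatorname{av}\big(c_S[\Delta]^\top\Sigma_Sc_S[\Delta]\big)\ge c\|P_V^\perp\Delta\|_T^2 .$$

Since $U^{*\top}\Delta=0$, we have $V^\top\Delta=-(\Delta,0)^\top\Delta$, and so $\|P_V\Delta\|_T\le C\|\Delta\|_T^2$. For small $\epsilon$, the last display is thus at least $c\|\Delta\|_T^2$.

Also, $(\mathcal A\Delta)_t=\mathcal A_{tt}\Delta_t+O(\|\Delta\|_T)$, where $\mathcal A_{tt}:=\operatorname{av}_t(c_{S,0}^2\Sigma_S)$. This matrix is bounded, and $y^\top\mathcal A_{tt}y\ge c|y|^2$ by Lemma 3(i). Expanding squares, we find constants $\eta,\theta_0\in(0,1)$, independent of $w$, such that

$$\|\Delta-\eta\mathcal A\Delta\|_T\le\theta_0\|\Delta\|_T,\qquad|(\Delta-\eta\mathcal A\Delta)_t|\le\theta_0|\Delta_t|+C\|\Delta\|_T.\tag{B.4}$$

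*Study of the variance.* Fix a name and two pairs $(S,S')$ with $t_0=t$ that share $n$ dates besides $t$. Such configurations form a fraction at most $CT^{-n}$ of all configurations. Given the observations at the shared dates, the two summands $c_{S,0}R_{iS}Y_{iS'}$ are independent. Their covariance is therefore that of their conditional means.

Each tuple $S$ contains $k+1\le n+1$ of the shared dates. Expand $c_S[X_i]$ and integrate out its other dates. Lemma 4(ii), the bound on the densities and $\mathbb E[X_{it}^2|Z_{it}]\le C$ show that the conditional mean of $R_{iS}$ has second moment at most $C_wNT^n\rho$. The independent factor $Y_{iS'}$ has second moment at most $C_w$.

Summing over $n\le2d$, each name contributes a variance of at most $C_wN\rho$. With $\zeta:=\widehat\Psi-\mathcal A\Delta$, we obtain

$$\max_t\mathbb E|\zeta_t|^2\le C_w\,\rho N/|I|.\tag{B.5}$$

*Study of one step.* Let $\Phi^+$ be the update of $\Phi\in\mathcal G$. By (B.1), the rows of $F^*$ lie in the clipping ball, so clipping does not increase the distance to any of them. Moreover, $\Delta^+=-P_U^\perp(\Phi^+-F^*)$. From (B.1) and (B.4),

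$$\|\Delta^+\|_T\le\theta_0\|\Delta\|_T+\|\zeta\|_T,\qquad\|\Phi^+-\Phi\|_T\le2\|\Delta\|_T+\|\zeta\|_T,\tag{B.6}$$

$$|\Delta_t^+|\le\theta_0|\Delta_t|+C'\|\Delta\|_T+|\zeta_t|+C'\|\zeta\|_T,$$

for a constant $C'\ge1$. Set $\theta:=(1+\theta_0)/2$ and $\mathcal N(\Delta):=|\Delta_t|+2C'(1-\theta_0)^{-1}\|\Delta\|_T$. Then

$$\mathcal N(\Delta^+)\le\theta\,\mathcal N(\Delta)+C(|\zeta_t|+\|\zeta\|_T).\tag{B.7}$$

*Study of the iteration.* Put $\epsilon_0:=(1-\theta_0)\epsilon/10$. Fix $w$ so that, in addition, $C\epsilon_w\le\epsilon_0/2$ in (B.2). From now on, $C_w$ is absorbed into $C$.

Let $\zeta^m$ be the error at step $m$, set to zero if $\Phi^{m-1}\notin\mathcal G$. The data of block $I_m$ are independent of $\Phi^{m-1}$, so (B.5) gives $\max_t\mathbb E|\zeta_t^m|^2\le C\rho\,\theta^{m-\bar m}$. By Minkowski's inequality,

$$\mathbb E\Big(\sum_m\|\zeta^m\|_T\Big)^2\le C\rho\,\theta^{-\bar m}\le C\sqrt\rho .$$

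Together with (B.2), this shows that

$$\Omega:=\Big\{\|\Delta^0\|_T\le\epsilon_0,\ \sum_m\|\zeta^m\|_T\le\epsilon_0\Big\}$$

has probability at least $1-C\sqrt\rho$.

On $\Omega$, all iterates lie in $\mathcal G$. Indeed, suppose that $\Phi^0,\dots,\Phi^{m-1}$ do. Then (B.6) gives $\sum_{n\le m}\|\Delta^n\|_T\le\epsilon/5$ and $\|\Phi^m-\Phi^0\|_T\le\epsilon/2$. As $\Phi^0\in\mathcal K$, this implies $\Phi^m\in\mathcal G$.

Iterating (B.7) on $\Omega$,

$$\mathcal N(\Delta^{\bar m})\le C\theta^{\bar m}+C\sum_m\theta^{\bar m-m}\big(|\zeta_t^m|+\|\zeta^m\|_T\big).$$

The right-hand side has $L^2$ norm at most $C\sqrt\rho\,\big(1+\sum_m\theta^{(\bar m-m)/2}\big)\le C\sqrt\rho$. Finally, $F=(\widehat F+\Delta^{\bar m}-GA)H^{-1}$ with $H^{-1}$ bounded, so $\mathcal L_t\le C\mathcal N(\Delta^{\bar m})^2$ on $\Omega$. For $1\le x\le2L^2/\rho$, we conclude that

$$\mathbb P(\mathcal L_t>x\rho)\le C/x+C\sqrt\rho\le Cx^{-1/2}.$$

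*Densities constant in time.* If $f_{it}=f_i$ and $K=1$, the first identity in (B.3) holds without remainder, with $b_{iS}=(\int wf_i)^d\int B_i^*wf_i$. Each summand has a bounded second moment, so (B.5) holds with $\rho=1/N$. The rest of the proof is unchanged. □

**Lemma 3** (Determinants). *Let $V$ have rows of norm at most $3L^{5/2}$, with $V^\top V/T\succeq I/(4L)$, and let $T\ge T_0$.*

*(i) The average of $\det(V_{S'})^2$ over the tuples $S'$ that avoid a given set of at most $d+1$ dates is at least $c$.*

*(ii) For every matrix $Y$ with $T$ rows, $\operatorname{av}|c_S[Y]|^2\ge c\|P_V^\perp Y\|_T^2$.*

*Proof.* After deleting at most $d+1$ rows, the Gram matrix still dominates $TI/(8L)$ when $T_0$ is large. The Cauchy–Binet formula then gives (i). Applied to $(y,V)$, the same formula gives

$$\sum_Sc_S[y]^2=(d+1)!\,\det(V^\top V)\,|P_V^\perp y|^2 .$$

Summing over the columns of $Y$ proves (ii). □

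**Lemma 4** (Matching kernel). *Let $K^0:=\sum_{\mathbf j\in\mathcal J}K_{\mathbf j}$. Let $g_0,\dots,g_d$ be functions on $\mathbb R^q$ supported in the cube. Suppose that one has $C^\beta$ norm at most one, and that the others have $C^\alpha$ norm at most one.*

*(i) We have*

$$\Big|\int K^0(z_0,\dots,z_d)\prod_mg_m(z_m)\,dz_m-\int\prod_mg_m(z)\,dz\Big|\le C\sqrt\rho .$$

*(ii) Let $\mathcal D\subset\{0,\dots,d\}$ have $k+1$ elements. As a function of $(z_m)_{m\in\mathcal D}\in[0,1]^{q(k+1)}$, the integral $\int K^0\prod_{m\notin\mathcal D}g_m(z_m)\,dz_m$ has squared $L^2$ norm at most $CNT^k\rho$.*

*Proof.* We use the standard Littlewood–Paley bounds (Triebel, 1983). If $g\in C^\gamma(\mathbb R^q)$ is supported in the cube, then $g=\sum_jD_j*g$ and

$$\|D_j*g\|_1+\|D_j*g\|_\infty\le C2^{-j\gamma}\|g\|_{C^\gamma}.$$

Also, $\|D_j\|_1\le C$ and $\|D_j\|_2^2\le C2^{jq}$.

The spectrum of $D_j$ lies in the ball of radius $2^{j+1}$ and, for $j\ge1$, outside the open ball of radius $2^{j-1}$. Hence $K_{\mathbf j}=0$ unless the first condition in (3.1) holds. We consider only indices that satisfy it. Each $(x_1,\dots,x_d)$ then corresponds to a bounded number of indices $\mathbf j$.

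For $k\ge1$, parametrize $(x_1,\dots,x_d)$ by $x_1$ and

$$y:=(x_1-x_2,\dots,x_1-x_k,x_{k+1},\dots,x_d)\in\mathbb N^{d-1}.$$

Then

$$E_k=\frac\beta k\sum_{m=1}^k(x_1-x_m)+\alpha\sum_{m>k}x_m$$

depends only on $y$, and $E_k\ge c|y|$. For fixed $y$, both $\ell$ and $\sigma_k$ are strictly increasing affine functions of $x_1$.

(i) We have $\int\prod_mg_m=\sum_{\mathbf j}\int\prod_m(D_{j_m}*g_m)$, and the term of index $\mathbf j$ equals $\int K_{\mathbf j}\prod_mg_m(z_m)\,dz_m$. Because $\alpha\ge\beta$, its modulus is at most $C2^{-\beta x_0-\alpha\sigma_d}\le C2^{-\ell}$. An omitted index satisfies $\ell>J+E_k/2$ for some $k$. Summing first over $x_1$ and then over $y$, the error is at most

$$C\sum_{k=1}^d\sum_y2^{-J-E_k/2}\le C\sqrt\rho .$$

(ii) If $k=0$, some integrated variable has level at least $x_1$. The term of index $\mathbf j$ is then uniformly bounded by $C2^{-\beta x_1}$. These bounds are summable, and $N\rho\ge1$.

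If $k\ge1$, the term of index $\mathbf j$ is bounded by $C\int\prod_{m\in\mathcal D}|D_{j_m}(z-z_m)|\,dz$. Let $m^*$ have the largest level in $\mathcal D$. Apply the Cauchy–Schwarz inequality with respect to the finite measure $|D_{j_{m^*}}(z-z_{m^*})|\,dz$, and integrate over $(z_m)_{m\in\mathcal D}$. The squared $L^2$ norm of the term is at most

$$C\prod_{m\in\mathcal D\setminus\{m^*\}}2^{qj_m}\le C2^{q\sigma_k}.$$

On $\mathcal J$, we have $\gamma_k\sigma_k/k=\ell-E_k\le J-E_k/2$. Summing the $L^2$ norms over $x_1$ and then over $y$ gives at most

$$C\sum_y2^{qk(J-E_k/2)/(2\gamma_k)}\le C\rho^{-qk/(4\gamma_k)}.$$

Finally, $\rho\ge\rho_k$ is equivalent to $\rho^{-qk/(2\gamma_k)}\le NT^k\rho$, which proves (ii). □
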